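# The Price of Rushing Manipulation in One-Round Shuffle Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far corrupt users can skew a one-round protocol in the shuffle model of differential privacy. Our corrupt users are *rushing*: they see the shuffled honest messages before sending their own. Suppose that each of $n$ users holds at most $s$ out of $d$ items and that $m\ge1$ users are corrupt. For $\varepsilon\le1$ and $\delta\le 1/(16n)$, we prove that every protocol that stays $(\varepsilon,\delta)$-private under attack estimates item frequencies with error

$$\Omega\left(\min\left\{1,\ \frac{\sqrt s}{\varepsilon n}+\frac mn+\frac{m\sqrt s}{\varepsilon n^{3/2}}\right\}\right).$$

The bound holds for any number of messages and any analyzer, and its last term has no counterpart in the central model. When a constant fraction of users is corrupt, it holds even if privacy is required only of honest executions. Estimating $d$ marginals then takes $\Omega(d/\varepsilon^2)$ users. Up to logarithmic factors, this is the cost of local privacy and the square of the cost of central privacy.

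We also give a protocol that matches the bound within a factor $n^\kappa$, for any constant $\kappa>0$, when $m\le n/2$ and $d,1/\varepsilon,1/\delta$ are polynomial in $n$. It uses one shuffler and polynomially many messages. Its analyzer is not computationally efficient.

## 1 Introduction

In the shuffle model [BEM+17, CSUZZ19], users randomize their own data and an anonymizing service mixes their messages. When everyone is honest, this arrangement is as powerful as a trusted curator: Bitansky, Erabelli, Garg, and Ishai [BEGI25] show that it can realize any centrally private mechanism with essentially the same utility.

Users are not always honest. Against a curator, $m$ corrupt users can only lie about their data, which moves a frequency by $m/n$. Locally private protocols can suffer much more [CSU21]. Cheu and Zhilyaev [CZ21] brought this issue to the shuffle model. In their histogram protocol, real users simulate fake users whose messages provide the privacy noise. If $n=\Omega(\log d+\varepsilon^{-2}\log(1/\delta))$, the corrupt users can move an estimate by only $O(m/n)$. This bound holds for every realization of the honest messages, so it also covers rushing users.

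Thus shuffling achieves central accuracy for every task, and central robustness for at least one. This suggests the following question.

> *Given enough messages, can a shuffle protocol always be as accurate and as hard to manipulate as a trusted curator?*

### 1.1 Our Contributions

We show that the answer is no for rushing users, and we nearly determine the loss for frequency estimation. Each user holds at most $s$ of $d$ items. The case $s=1$ is the histogram problem, and $s=d$ is the problem of $d$ marginals.

**Theorem 1.1 (Informal).** *Fix $\varepsilon<1$, $\delta\le1/(16n)$, and $1\le m\le n/2$. Consider one-round shuffle protocols facing $m$ rushing corrupt users, and let*
$$\alpha^*=\min\left\{1,\ \frac{\sqrt s}{\varepsilon n}+\frac mn+\frac{m\sqrt s}{\varepsilon n^{3/2}}\right\}.$$

i. *Every protocol that is $(\varepsilon,\delta)$-private under attack has error $\Omega(\alpha^*)$.*

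ii. *Every protocol whose honest executions are $(\varepsilon,\delta)$-private has error $\Omega(\min\{1,(m/n)^2\sqrt{s/n}/\varepsilon\})$.*

iii. *If $d,1/\varepsilon,1/\delta$ are polynomial in $n$, then for every constant $\kappa>0$ there is a protocol with polynomially many messages that is private under attack and has maximum error $O(n^\kappa\alpha^*)$.*

To interpret the theorem, let one percent of the users be corrupt and ask for $d$ marginals up to error $1/10$. A curator needs $\tilde O(\sqrt d/\varepsilon)$ users. By Part *ii*, a shuffle protocol needs $\Omega(d/\varepsilon^2)$ users. So the polynomial advantage of shuffling over local privacy disappears, and the universality theorem of [BEGI25] cannot be made robust to rushing users.

For histograms, the same argument requires $n=\Omega(1/\varepsilon^2)$. The quadratic dependence on $1/\varepsilon$ in the hypothesis of [CZ21] is therefore necessary, however many messages are allowed.

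The lower bounds follow from a general theorem about learning many parameters at once (Theorem 3.3). Part *i* also holds for multiple shufflers and for secure aggregation with user-generated noise. It holds even if each corrupt user must submit a possible output of an honest randomizer, so input validation does not avoid it.

Our attacks rely on rushing and need not be efficient. We make no claim about non-rushing or computationally bounded attackers, or about interactive protocols.

**Techniques.** If a protocol withstands $m$ corrupt users, then views that lead to different answers are at distance more than $m$ in a suitable metric. Measuring the distance to the views with a given answer yields an informative statistic on which each user has influence $1/m$. Because users act independently, its variance is at most $n/m^2$. This statistic is a post-processing of a private view, yet it has too little noise to survive a fingerprinting attack.

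For the upper bound, we must stop a coalition from spending its whole message budget on one item. We encode each count as the rank of a matrix and make all $d$ matrices values of one low-degree matrix polynomial. Such a polynomial cannot have large rank at one point unless it has large rank on average. A large change to one count thus requires changes throughout the transcript. Fake users hide everything except the counts.

### 1.2 Related Work

Cheu, Smith, and Ullman [CSU21] prove manipulation lower bounds for all non-interactive local protocols. Their attacks do not need rushing. In the shuffle model, Asi et al. [AFN+24] prove an $\ell_2$ manipulation lower bound for analyzers that add up the messages, and they obtain robustness from many separately rate-limited shufflers. Wang et al. [WLH+26] defend against polylogarithmically many corrupt users with a tree of shufflers, at a multiplicative cost in error. Murakami, Sei, and Eriguchi [MSE25] let the shuffler generate the noise, which places their protocols outside our model. Prio [CB17] and ACORN [BGL+23] validate inputs using several servers or interaction.

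| Setting | Source | Error, up to logarithmic factors |
|---|---|---|
| Central | Gaussian mechanism | $\frac{\sqrt s}{\varepsilon n}+\frac mn$ |
| Local, $s=d$, no attack | see [CSU21] | $\frac{\sqrt d}{\varepsilon\sqrt n}$ |
| Shuffle, $s=1$ | [CZ21] | $\frac1{\varepsilon n}+\frac mn+\frac m{\varepsilon^2n^2}$ |
| Shuffle, lower bound | Corollary 3.4 | $\alpha^*$ |
| Shuffle, upper bound | Theorem 4.2 | $n^\kappa\alpha^*$ |

*Table 1: Error of frequency estimation. The last two rows assume the conditions of Parts i and iii of Theorem 1.1.*

Earlier lower bounds for unlimited messages go through pan-privacy [BCJM21, CU21]. That route cannot give our bound, because Gaussian noise answers marginals pan-privately with central accuracy.

Our tracing step is the fingerprinting method [Tar03, BUV14, DSS+15] in its score form [CWZ23]. The role of concentration and the $\sqrt n$ threshold are familiar from collective coin flipping [BL85] and data poisoning [MDM19]. Our protocol borrows summation by anonymous shares [IKOS06], coset coding [OW84], packed secret sharing [FY92], counting by matrix rank [HIKR23], and a determinant argument from subspace designs [GK16].

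## 2 Preliminaries

### 2.1 Differential Privacy

An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* [DMNS06] if
$$\Pr[\mathcal M(\vec x)\in Z]\le e^\varepsilon\Pr[\mathcal M(\vec x')\in Z]+\delta$$
for all events $Z$ and all datasets $\vec x,\vec x'$ that differ in one row. Post-processing preserves this property. An algorithm that is within total variation distance $\eta$ of $\mathcal M$ on every input is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-differentially private.

**Fact 2.1** ([DR14, Theorem A.1]). *Let $\varepsilon<1$. Adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate of a function with $\ell_2$ sensitivity $\Delta$ is $(\varepsilon,\delta)$-differentially private.*

### 2.2 Shuffle Model

User $i$ applies a randomizer to $x_i$, with independent private coins. The result is a *contribution* $T_i$, which is a multiset of $k$ messages from a countable set. The analyzer receives the multiset union $T_1+\dots+T_n$ and may be randomized. Our lower bounds allow different randomizers for different users. They also allow public randomness, and privacy must then hold for each of its values.

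More generally, in an *anonymous aggregation protocol*, contributions lie in a subset $\mathcal T$ of a countable commutative semigroup and the analyzer receives their sum. A shuffle protocol is the case where $\mathcal T$ consists of all multisets of size $k$. Other choices give multiple shufflers that serve all users, secure summation of validated vectors, and a shuffler that accepts only possible outputs of the randomizers.

For $H\subseteq[n]$, we write $V_H=\sum_{i\in H}T_i$.

### 2.3 Manipulation

**Definition 2.2.** An *$m$-attack* fixes a set of $m$ corrupt users in advance. Let $H$ be its complement. The attacker sees $V_H$ and the public randomness, and then adds any $m$ contributions from $\mathcal T$. We call the result a *completion* of $V_H$.

In a shuffle protocol, the attacker sends any $mk$ messages. This is the quota assumed in [CZ21].

**Definition 2.3.** A protocol is *$(\varepsilon,\delta)$-private* if $V_{[n]}$ is $(\varepsilon,\delta)$-differentially private. It is *$(\varepsilon,\delta)$-private under $m$-attacks* if $V_H$ is $(\varepsilon,\delta)$-differentially private whenever $|H|=n-m$.

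For shuffle protocols, the second condition says exactly that the analyzer's view is private under every fixed attack. An attack post-processes $V_H$, and an attack that sends fixed messages reveals $V_H$.

### 2.4 Notation for Frequency Estimation

For $1\le s\le d$, let $\mathcal X_{d,s}$ be the set of strings in $\{0,1\}^d$ with at most $s$ ones. Let $\mathrm{hist}_j(\vec x)=\frac1n\sum_ix_{i,j}$. A protocol with output $\vec z$ is *$(\alpha,m)$-accurate* if, for every dataset, every $j\in[d]$, and every $m$-attack,
$$\Pr\big[|z_j-\mathrm{hist}_j(\vec x)|\le\alpha\big]\ge99/100.$$
Our lower bounds need only this per-item guarantee. Our protocol is accurate on all items at once.

## 3 Our Lower Bound

We work with a general statistical problem. Let $\{P_\theta:\theta\in[0,\ell]^D\}$ be a family of distributions. The first $\nu\le n$ rows are drawn independently from $P_\theta$, and the other rows are fixed.

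We call the family *regular* if each interior $\theta$ has a *score* $\xi(x)\in\mathbb R^D$ with the following properties.

- Under $P_\theta$, the score has mean zero and covariance $\preceq I$.
- For every bounded $f$, the map $\theta\mapsto\mathbb E_\theta f(\vec x)$ is continuous on the cube, and in the interior its $j$-th partial derivative is $\sum_{i\le\nu}\mathbb E_\theta[f(\vec x)\xi_j(x_i)]$.

A protocol *reads the family under $m$-attacks* if it outputs $D$ bits and, whenever $\theta_j\in\{0,\ell\}$, its $j$-th bit equals $\theta_j/\ell$ with probability at least $99/100$ under every $m$-attack.

Let $V$ be a sum of users' contributions. We call functions $F_1,\dots,F_D$ of $V$ and the public randomness *$\mu$-smooth witnesses* if they take values in $[0,1]$ and satisfy two conditions.

- Changing one contribution changes each $F_j$ by at most $1/\mu$.
- $\mathbb E_\theta F_j\ge9/10$ when $\theta_j=\ell$, and $\mathbb E_\theta F_j\le1/10$ when $\theta_j=0$.

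The lower bound rests on two claims. The first, proved in Section 3.1, extracts witnesses from an arbitrary robust analyzer.

**Claim 3.1.** *Let $1\le m<n$, and suppose an anonymous aggregation protocol reads a family under $m$-attacks.*

a. *For every $H$ of size $n-m$, the view $V_H$ has $m$-smooth witnesses.*

b. *If it is a shuffle protocol, then $V_{[n]}$ has $\frac{m^2}{4n}$-smooth witnesses.*

The second, proved in Section 3.2, limits the smoothness of witnesses for a private view.

**Claim 3.2.** *Let $\varepsilon\le1$ and $\delta\le1/(5\nu\ell)$. If $V$ is $(\varepsilon,\delta)$-differentially private and has $\mu$-smooth witnesses for a regular family, then*
$$\nu\ell\ \ge\ \frac{\sqrt D}{5\varepsilon}\cdot\max\left\{1,\frac\mu{\sqrt n}\right\}.\tag{1}$$

Our main theorem is immediate from these claims.

**Theorem 3.3.** *Let $1\le m<n$, $\varepsilon\le1$, and $\delta\le1/(5\nu\ell)$. Suppose a protocol reads a regular family under $m$-attacks. Then (1) holds in each of the following cases.*

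a. *It is an anonymous aggregation protocol that is $(\varepsilon,\delta)$-private under $m$-attacks, and $\mu=m$.*

b. *It is an $(\varepsilon,\delta)$-private shuffle protocol, and $\mu=m^2/(4n)$.*

For example, estimating each coordinate of the mean of $N(\theta,I)$ within $\alpha$ reads a regular family with $\nu=n$ and $\ell=3\alpha$. Our main application is to frequencies.

**Corollary 3.4.** *Let $1\le m<n$, $\varepsilon\le1$, and $\delta\le1/(16n)$. If a protocol as in Case a or b is $(\alpha,m)$-accurate on $\mathcal X_{d,s}$ with $\alpha<1/2$, then for the corresponding $\mu$,*
$$\alpha\ \ge\ \max\left\{\frac m{2n},\ \frac{\sqrt s}{64\,\varepsilon n},\ \frac{\mu\sqrt s}{64\,\varepsilon n^{3/2}}\right\}.$$

*Proof.* Take two datasets that differ only in whether the corrupt users hold item 1. The same attack produces the same output distribution on both, so $\alpha\ge m/(2n)$.

Let $\nu=\lfloor2\alpha n\rfloor+1$. Then $\nu\le n$, and $\nu\le4\alpha n$ because $\alpha n\ge1/2$. Set $D=s$ and $\ell=\pi$. Under $P_\theta$, the first $s$ bits are independent with means $p_j=\sin^2(\theta_j/2)$, and the other bits are zero. This family is regular, with score
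$$\xi_j(x)=\frac{x_j-p_j}{\sqrt{p_j(1-p_j)}}.$$

Let the other $n-\nu$ rows be zero. Then $\mathrm{hist}_j=0$ when $\theta_j=0$, and $\mathrm{hist}_j=\nu/n>2\alpha$ when $\theta_j=\pi$. Comparing $z_j$ with $\nu/(2n)$ therefore reads the family. The corollary follows from (1) and $5\pi<16$. ∎

This proves Parts *i* and *ii* of Theorem 1.1. Claim 3.2 also limits worst-case guarantees of the kind proved in [CZ21], with no reference to what an attacker knows.

**Corollary 3.5.** *Let $\varepsilon\le1$ and $\delta\le1/(16n)$. Suppose an $(\varepsilon,\delta)$-private shuffle protocol with a deterministic analyzer is $(1/4,0)$-accurate on $\mathcal X_{d,s}$. If replacing any $k$ messages changes each estimate by at most $\Lambda/n$, then $\Lambda\ge\sqrt{s/n}/(32\varepsilon)$.*

*Proof.* Use the same family with $\nu=n$. The values $2z_j-1/2$, clipped to $[0,1]$, are $\frac n{2\Lambda}$-smooth witnesses. Now apply (1). ∎

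### 3.1 From Robustness to Smooth Witnesses

Here we prove Claim 3.1. Fix $j$. All sets and functions below are defined separately for each value of the public randomness.

Say that a sum of $n-m$ contributions *forces* the bit $c$ if, on every completion, the analyzer's $j$-th bit equals $c$ with probability greater than $1/2$. Sums that force opposite bits have no common completion.

Suppose $\theta_j=c\ell$. Whenever $V_H$ does not force $c$, the attacker can choose a completion on which the analyzer errs with probability at least $1/2$. So for every $H$ of size $n-m$,
$$\Pr_\theta[V_H\text{ does not force }c]\le1/50.\tag{2}$$

*Proof of Part a.* Let $\mathrm{dist}(V,V')$ be the least $t\ge0$ such that $V+A=V'+A'$, where $A$ and $A'$ are each sums of $t$ elements of $\mathcal T$. It is infinite if there is no such $t$. We need three properties.

1. The triangle inequality holds. If $V+A=V'+A'$ and $V'+B=V''+B'$, then $V+A+B=V''+A'+B'$.
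2. If $V'$ arises from $V$ by replacing a contribution $T$ with $T'$, then $V+T'=V'+T$. Hence $\mathrm{dist}(V,V')\le1$.
3. Sums that force opposite bits are at distance greater than $m$. Otherwise, padding $A$ and $A'$ with the same contributions would give a common completion.

Let $S_j$ be the set of sums that force 1, and define
$$F_j(V)=\max\{0,\ 1-\mathrm{dist}(V,S_j)/m\}.$$
The first two properties give smoothness. The function equals 1 on sums that force 1, and by the third property it equals 0 on sums that force 0. The bounds on its expectation follow from (2). ∎

Part *b* needs an extra step. The attacker cannot delete honest messages, so we must find room for the difference between two full views inside the corrupt users' quota.

*Proof of Part b.* Let $\mu=m^2/(4n)$. Call a tuple $(T_1,\dots,T_n)$ *firm for $c$* if $V_{[n]\setminus M}$ forces $c$ for at least $3/4$ of the $m$-subsets $M\subseteq[n]$. By (2) and Markov's inequality, when $\theta_j=c\ell$ the users' tuple is firm for $c$ with probability at least $1-4/50>9/10$.

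We claim that the totals $V,V'$ of tuples that are firm for opposite bits satisfy $|V\setminus V'|>\mu k$. Suppose instead that $t:=|V\setminus V'|\le\mu k$, and note that $\mu k\le nk/4$.

Pair up the $nk-t$ common messages of $V$ and $V'$. Each pair has an owner $i$ in the first tuple and an owner $i'$ in the second. Draw independent uniform $m$-subsets $M$ and $M'$. Call each *good* if removing it from its tuple leaves a sum that forces that tuple's bit.

Let $a_i=\Pr[M\text{ is good}\mid i\in M]$, and define $a'_{i'}$ in the same way. Both sequences have average at least $3/4$. Let $N$ count the pairs with $i\in M$ and $i'\in M'$ if both sets are good, and let $N=0$ otherwise. Since $aa'\ge1-(1-a)-(1-a')$ and every user owns $k$ messages,
$$\mathbb EN=\frac{m^2}{n^2}\sum_{\text{pairs}}a_ia'_{i'}\ \ge\ \frac{m^2}{n^2}\left(nk-t-\frac{nk}4-\frac{nk}4\right)\ \ge\ \mu k.$$
So some good $M,M'$ have $N\ge t$.

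The union of $V$ and $V'$, counting paired messages once, has $nk+t$ messages. Delete the $N$ messages owned by both $M$ and $M'$. At most $nk$ messages remain, and they contain both $V_{[n]\setminus M}$ and $V'_{[n]\setminus M'}$. Padding gives a common completion of two sums that force opposite bits. This contradiction proves the claim.

Finally, $|V\setminus V'|/k$ is a metric on multisets of size $nk$, and changing one contribution moves $V$ by at most 1. Let $S_j$ be the set of totals of tuples that are firm for 1. In this metric, $F_j(V)=\max\{0,1-\mathrm{dist}(V,S_j)/\mu\}$ is the required witness. ∎

### 3.2 Tracing with Smooth Witnesses

*Proof of Claim 3.2.* Fix the public randomness and an interior $\theta$, and let $g_j=\mathbb E_\theta F_j(V)$. The contributions are independent, so the Efron–Stein inequality and the bound $0\le F_j\le1$ give
$$\mathrm{Var}_\theta F_j(V)\le v:=\min\{1,n/\mu^2\}.$$

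Fix a row $i\le\nu$, and define the test statistic
$$\psi_i(U)=\sum_j(F_j(U)-g_j)\,\xi_j(x_i).$$
Let $V'$ be the view obtained after replacing $x_i$ with a fresh sample. It is distributed like $V$ and is independent of $x_i$. By the assumptions on the score,
$$\mathbb E\psi_i(V')=0,\qquad\mathbb E\psi_i(V')^2\le\sum_j\mathrm{Var}_\theta F_j\le Dv.$$

Condition on both datasets, which differ in one row. We have $|\psi_i|\le\|\xi(x_i)\|_1$. Applying differential privacy to the positive and negative parts of $\psi_i$ gives, under this conditioning,
$$\mathbb E\psi_i(V)-\mathbb E\psi_i(V')\le(e^\varepsilon-1)\,\mathbb E|\psi_i(V')|+2\delta\|\xi(x_i)\|_1.$$
Now average over the datasets. Since $e^\varepsilon-1\le2\varepsilon$ and $\mathbb E\|\xi(x_i)\|_1\le D$, we get $\mathbb E\psi_i(V)\le2\varepsilon\sqrt{Dv}+2\delta D$. By regularity,
$$\sum_j\frac{\partial g_j}{\partial\theta_j}=\sum_{i\le\nu}\mathbb E\psi_i(V)\le2\nu\varepsilon\sqrt{Dv}+2\nu\delta D.$$

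Average this inequality over a uniform $\theta$ and the public randomness. The expectation of $F_j$ rises by at least $4/5$ as $\theta_j$ goes from $0$ to $\ell$, so the left side becomes at least $4D/(5\ell)$. The last term is at most $2D/(5\ell)$. Thus $2D/(5\ell)\le2\nu\varepsilon\sqrt{Dv}$, which is (1). ∎

## 4 A Nearly Matching Protocol

Our protocol is built on a robust way to sum bit vectors, which we construct in Sections 4.1–4.3.

**Claim 4.1.** *Fix constants $\kappa\in(0,1)$ and $C\ge1$. For all sufficiently large $n$ and all $d\le n^C$, there is a shuffle protocol $\mathcal P_{\rm rank}$ for inputs in $\{0,1\}^d$ in which all users run the same randomizer and send $n^{O(1)}$ messages of $O(\log n)$ bits. For every $H$ of size $n-m\ge n/2$, it has the following properties.*

a. *$V_H$ is within total variation distance $n^{-C}$ of a distribution that depends only on $|H|$ and $\sum_{i\in H}x_i$.*

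b. *With probability at least $1-n^{-C}$, the output on every completion of $V_H$ is within $n^\kappa m$ of $\sum_{i\in H}x_i$ in $\ell_\infty$.*

Adding distributed noise gives Part *iii* of Theorem 1.1. (Clipping the estimates to $[0,1]$ keeps the error at most 1.)

**Theorem 4.2.** *Fix constants $\kappa\in(0,1)$ and $C\ge1$. Let $n$ be sufficiently large, let $\varepsilon,\delta<1$, and let $d,1/\varepsilon,1/\delta\le n^C$. There is a shuffle protocol for $\mathcal X_{d,s}$, with $n^{O(1)}$ messages of $O(\log n)$ bits, that has the following properties for every $m\le n/2$.*

a. *It is $(\varepsilon,\delta)$-private under $m$-attacks.*

b. *Under every $m$-attack, with probability at least $99/100$,*
$$\|\vec z-\mathrm{hist}(\vec x)\|_\infty\le O\left(\frac{\sqrt{s\log(3/\delta)\log(2d)}}{\varepsilon n}\right)+n^\kappa\left(\frac mn+\frac{m\sqrt s}{\varepsilon n^{3/2}}\right).$$

*Proof.* Set
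$$\sigma=\frac{2\sqrt{2s\ln(3/\delta)}}\varepsilon,\quad\tau=\sigma\sqrt{\frac2n},\quad\eta=\frac\delta{24n},\quad Q=\left\lceil\frac{n^2d}\eta\right\rceil,\quad A=\left\lceil\tau\sqrt{2\ln\frac{2nd}\eta}\right\rceil.$$

User $i$ samples $\zeta_i\sim N(0,\tau^2I_d)$. They round each coordinate to a multiple of $1/Q$ and clip it to $[-A,A]$, obtaining $\tilde\zeta_i$. The vector $Q(x_i+\tilde\zeta_i+A\mathbf 1)$ has integer entries between $0$ and $J=Q(2A+1)$. The user writes it as a sum of $J$ bit vectors and plays $J$ of the users in an execution of $\mathcal P_{\rm rank}$ for $nJ$ users.

We have $nJ\le n^{C'}$ for a constant $C'\ge1$, and we apply Claim 4.1 with exponent $\kappa/(2C')$. Its failure probabilities are at most $1/(nJ)\le\eta$. Given the output $\hat S$ of that protocol, the analyzer returns $\vec z=\hat S/(nQ)-A\mathbf 1$.

*Part a.* Clipping occurs with probability at most $\eta$. Suppose we omit it, and fix one honest user $i_0$. Then $\sum_{i\in H}(x_i+\tilde\zeta_i)$ is the rounding of
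$$\sum_{i\in H}x_i+\zeta_{i_0}+\sum_{i\in H\setminus\{i_0\}}\tilde\zeta_i.$$
Condition on the other users' noise. This vector is a shift of $\sum_{i\in H}(x_i+\zeta_i)$ by at most $n/Q$ per coordinate, so the two are within total variation distance $n\sqrt d/(Q\tau)\le\eta$.

The latter sum has noise variance at least $\sigma^2$, and the sensitivity is at most $\sqrt{2s}$. It is therefore $(\varepsilon,\delta/2)$-differentially private by Fact 2.1. By Claim 4.1a, $V_H$ is within $3\eta$ of a post-processing of that sum. Privacy follows because $3\eta(1+e^\varepsilon)\le\delta/2$.

*Part b.* Gaussian tail bounds show that the honest noise, including rounding, contributes the first term except with probability $1/200+\eta$. The corrupt users' missing inputs and offsets contribute at most $m(A+1)/n$.

The attacker has the quota of $mJ$ users of $\mathcal P_{\rm rank}$. By Claim 4.1b, it adds at most $n^{\kappa/2}m(2A+1)/n$, except with probability $\eta$. Finally, $A=O(1+\sqrt{s/n}\cdot\log(n)/\varepsilon)$, and the remaining factor $n^{\kappa/2}$ absorbs the logarithm and the constants. ∎

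### 4.1 The Protocol $\mathcal P_{\rm rank}$

We first use the shuffler to build *boxes*. A box reveals only the number and the sum of the values placed in it, and altering that sum costs many messages. The following claim is proved in Appendix A.

**Claim 4.3.** *There is an absolute constant $\beta>0$ with the following property. For every finite abelian group $G$ and $\eta\in(0,1/2)$, there are $B=O(\log(|G|/\eta))$ and distributions $\{W_g\}_{g\in G}$ on $\{0,1\}^B$ such that:*

a. *If $g_1+g_2=g_1'+g_2'$, then the integer sums of independent samples $W_{g_1}+W_{g_2}$ and $W_{g_1'}+W_{g_2'}$ are within total variation distance $\eta$.*

b. *If $c_i\in\mathrm{supp}\,W_{g_i}$ and $c_i'\in\mathrm{supp}\,W_{g_i'}$ are finite lists with $\sum g_i\ne\sum g_i'$, then $\|\sum c_i-\sum c_i'\|_1\ge\beta B$.*

To *deposit* $g$ in box $p$, a user samples $c\sim W_g$ and sends the $B$ messages $(p,1,c_1),\dots,(p,B,c_B)$.

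**Parameters.** Let
$$a=\lceil6/\kappa\rceil,\quad r=\lceil Ca^2\rceil,\quad h=\lceil(8n)^{1/a}\rceil,\quad b=\lceil n^{1/a^2}\rceil,\quad R=h^a,\quad E=ahrb.$$
Choose a prime $q$ with $2E<q\le4E$, and let $\mathbb F=\mathbb F_q$. Since $b^r\ge d$, we can fix distinct points $y_1,\dots,y_d\in\{0,\dots,b-1\}^r\subseteq\mathbb F^r$. For $w\in\mathbb F^a$, let $\mathbf v(w)\in\mathbb F^R$ list all monomials in $w$ with individual degrees less than $h$. We use Claim 4.3 with $G=\mathbb F^R$ and $\eta=2^{-n}$.

**Sessions.** The protocol has $n^3$ batches of $\lceil n/b\rceil$ parallel *sessions*. Let $N$ be the total number of sessions. Each session has $\rho=q^r(q-1)$ *rows* $(y,t)\in\mathbb F^r\times\mathbb F^*$, and each row has one box for every $w\in\mathbb F^a$.

Let $Y$ be an array that assigns a vector in $\mathbb F^R$ to each box of a session. Define the $R\times R$ matrices
$$M_Y(y,t)=\sum_w\mathbf v(w)\,Y(y,t,w)^\top.$$
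We call $Y$ *consistent* if two conditions hold.

1. For each $y$, the map $t\mapsto M_Y(y,t)$ agrees on $\mathbb F^*$ with a polynomial of degree at most $E$. This polynomial is unique, and we write $M_Y(y)$ for its value at $0$.
2. The map $y\mapsto M_Y(y)$ is a polynomial of total degree at most $E$.

Consistent arrays form a vector space, on which $\mathrm{val}(Y)=(M_Y(y_1),\dots,M_Y(y_d))$ is a linear map.

For $0\le S\le n$, let $\varphi(S)$ be the expected rank of $\sum_{i=1}^S\mathbf v(w_i)u_i^\top$, where the $w_i\in\mathbb F^a$ and $u_i\in\mathbb F^R$ are independent and uniform.

**Algorithm 1: $\mathcal R_{\rm rank}$, on input $x\in\{0,1\}^d$**

1. In every session, with fresh randomness:
   - Sample uniform $w_j\in\mathbb F^a$ and $u_j\in\mathbb F^R$ for each $j\in[d]$.
   - Interpolate polynomial maps $w(y)$ and $u(y)$, with individual degrees less than $b$, such that $w(y_j)=w_j$ and $u(y_j)=x_ju_j$.
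   - For each $y\in\mathbb F^r$, sample a uniform polynomial curve $f_y:\mathbb F\to\mathbb F^a$ of degree at most $b$ with $f_y(0)=w(y)$.
   - In each row $(y,t)$, deposit $u(y)$ in box $f_y(t)$.
2. In one uniformly chosen session of every batch, simulate a *crowd* of fake users:
   - Sample a uniform consistent array with $\mathrm{val}=0$, and deposit each entry in its box.
   - In each box, make an independent and uniform number in $\{0,\dots,4q-1\}$ of further deposits of zero.
3. Pad with blank messages to a total of $k=BL$, where $L=\rho(N+4n^3q^{a+1})$.

**Algorithm 2: $\mathcal A_{\rm rank}$**

1. Find inputs and coins for as many users as possible whose combined messages are contained in the received multiset.
2. In each session, let $Y'$ be the array of box sums of those users. Let $\bar r_j$ be the average over sessions of $\mathrm{rank}\,M_{Y'}(y_j)$.
3. For each $j$, output an $\hat S_j\in\{0,\dots,n\}$ that minimizes $|\varphi(\hat S_j)-\bar r_j|$.

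Since $a$ and $r$ are constants, $k=n^{O(1)}$ and each message has $O(\log n)$ bits.

The array deposited in Step 1 of the randomizer has $M_Y(y,t)=\mathbf v(f_y(t))u(y)^\top$, which has degree at most $ahb\le E$ in $t$. It also has $M_Y(y)=\mathbf v(w(y))u(y)^\top$, which has total degree at most $ahrb=E$. So any set of users who follow the protocol produces a consistent array in each session. For the honest users, that array satisfies
$$M_Y(y_j)=\sum_{i\in H}x_{i,j}\,\mathbf v(w_{i,j})\,u_{i,j}^\top.\tag{3}$$

### 4.2 Privacy of $\mathcal P_{\rm rank}$

We prove Claim 4.1a in three steps.

**Step One: only counts and sums are visible.** Suppose a box receives deposits $g_1,\dots,g_c$. Applying Claim 4.3a to pairs, we can replace them with $\sum_ig_i,0,\dots,0$. Over all boxes, this changes the distribution of $V_H$ by at most $nL2^{-n}$. The result can be generated from $|H|$ and the count and sum of each box, since these also determine the number of blanks.

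Condition on where the honest users place their crowds, which is independent of the data. The sessions are then independent. Except with probability $N\exp(-b/4)$, every session has an honest crowd. We assume so and consider one session.

**Step Two: the sums.** Condition on all choices in Step 1 of the randomizer and on all counts. One crowd adds a uniform element of the kernel of $\mathrm{val}$. So the array of sums is uniform among the consistent arrays that satisfy (3). The joint distribution of the matrices in (3) depends only on $\sum_{i\in H}x_i$.

**Step Three: the counts.** It remains to show that, given all $w_{i,j}$ and $u_{i,j}$, the counts are close to a fixed distribution.

One crowd's counts in a row have the uniform distribution $\pi$ on $\{1,\dots,4q\}^{\mathbb F^a}$. An additional deposit in box $w$ changes this distribution to $\pi+\Delta_w$, where $\|\Delta_w\|_1=1/(2q)$.

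Consider one user's curve $f=f_y$. Its counts and the crowd's counts, added together over the rows $(y,t)$, have distribution
$$\mathbb E_f\bigotimes_{t\ne0}\big(\pi+\Delta_{f(t)}\big).$$
Expand the product. The values of $f$ at any $b$ nonzero points are independent and uniform. So the terms with at most $b$ factors $\Delta$ do not depend on $f(0)$. The other terms have total $\ell_1$ norm at most $\sum_{i>b}q^i(2q)^{-i}=2^{-b}$.

Replacing $f(0)$ with $0$ therefore changes this distribution by at most $2^{-b}$ in total variation. Adding the other, independent counts cannot increase the distance. We make this replacement for each of the at most $nq^r$ curves in turn, and arrive at a fixed distribution.

The total error over all steps and sessions is at most $nL2^{-n}+N\exp(-b/4)+Nnq^r2^{-b}$. This is below $n^{-C}$ for large $n$. ∎

### 4.3 Robustness of $\mathcal P_{\rm rank}$ to Manipulation

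We first show that a sparse consistent array has small rank at every item.

**Claim 4.4.** *If a consistent array $Y$ is nonzero in $K$ boxes, then $\mathrm{rank}\,M_Y(y_j)\le4K/\rho$ for every $j$.*

*Proof.* Let $M(t)$ be any matrix polynomial of degree at most $E$, and let $c=\mathrm{rank}\,M(0)$. Some $c\times c$ minor is a nonzero polynomial of degree at most $cE$.

At any point $t_0$, this minor vanishes to order at least $c-\mathrm{rank}\,M(t_0)$. Indeed, after constant invertible row operations, that many of its rows are divisible by $t-t_0$. Counting roots gives
$$\sum_{t\ne0}\big(c-\mathrm{rank}\,M(t)\big)\le cE\le\frac{c(q-1)}2.$$
In other words, $\mathrm{rank}\,M(0)\le2\,\mathbb E_{t\ne0}\,\mathrm{rank}\,M(t)$.

Apply this inequality to $t\mapsto M_Y(y_j+ty')$ for a uniform $y'\in\mathbb F^r$, and then to $t\mapsto M_Y(y,t)$ for each $y$. We get
$$\mathrm{rank}\,M_Y(y_j)\le2\,\mathbb E_y\,\mathrm{rank}\,M_Y(y)\le4\,\mathbb E_{y,\,t\ne0}\,\mathrm{rank}\,M_Y(y,t).$$
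The rank of $M_Y(y,t)$ is at most the number of nonzero boxes in that row. ∎

Next we show that expected ranks determine counts.

**Claim 4.5.** *For $0\le S<n$, we have $\varphi(S+1)-\varphi(S)\ge1/2$.*

*Proof.* Let $U\subseteq\mathbb F^R$ be a subspace. As $w$ ranges over any translate of the grid $\{0,\dots,h-1\}^a$, the $R$ vectors $\mathbf v(w)$ are linearly independent, by interpolation. At most $\dim U$ of them lie in $U$. Averaging over translates gives $\Pr_w[\mathbf v(w)\in U]\le\dim U/R$, a form of the closure bound of [NW15].

Now let $M$ have rank at most $n\le R/8$. With probability at least $3/4$, $\mathbf v(w)$ lies outside its column space and $u$ lies outside its row space. In that case, adding $\mathbf v(w)u^\top$ raises the rank by one. Otherwise it lowers the rank by at most one. ∎

*Proof of Claim 4.1b.* Let $S_j=\sum_{i\in H}x_{i,j}$. By (3), the honest ranks for item $j$ are independent across the $N\ge n^3$ sessions, lie in $[0,n]$, and have mean $\varphi(S_j)$. By Hoeffding's inequality, all $d$ averages are within $1/8$ of their means, except with probability $2d\exp(-n/32)\le n^{-C}$. We assume this event. The rest of the argument is deterministic.

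Take any completion, and let $V'$ be the multiset found by the analyzer. Since $V_H$ is a candidate, $V'$ has at least $(n-m)k$ messages. Both multisets lie within the same $nk$ messages, so their symmetric difference has size at most $2mk$. By Claim 4.3b, their sums differ in at most $2mL/\beta$ boxes over all sessions.

In each session, the difference of the two arrays is consistent. By Claim 4.4 and subadditivity of rank, for every $j$,
$$|\bar r_j-\varphi(S_j)|\le\frac18+\frac{8mL}{\beta\rho N}\le\frac18+\frac{8m}\beta\left(1+\frac{4bq^{a+1}}n\right).$$
Because $q=O(hb)$ and $h^a=O(n)$, we have
$$\frac{bq^{a+1}}n=O(hb^{a+2})=O(n^{3/a})=O(n^{\kappa/2}).$$

By Claim 4.5 and the choice of $\hat S_j$,
$$|\hat S_j-S_j|\le2|\varphi(\hat S_j)-\varphi(S_j)|\le4|\bar r_j-\varphi(S_j)|\le\tfrac12+O(n^{\kappa/2}m).$$
The left side is an integer, so it is zero when $m=0$. For $m\ge1$ and large $n$, it is at most $n^\kappa m$. ∎

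## References

- [AFN+24] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201.
- [BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
- [BEGI25] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. ePrint 2025/1442.
- [BEM+17] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.
- [BGL+23] J. Bell et al. ACORN: input validation for secure aggregation. USENIX Security 2023.
- [BL85] M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS 1985.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CB17] H. Corrigan-Gibbs, D. Boneh. Prio: private, robust, and scalable computation of aggregate statistics. NSDI 2017.
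- [CSU21] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.
- [CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [CZ21] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. arXiv:2104.02739.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
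- [FY92] M. Franklin, M. Yung. Communication complexity of secure computation. STOC 1992.
- [GK16] V. Guruswami, S. Kopparty. Explicit subspace designs. Combinatorica, 2016.
- [HIKR23] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.
- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.
- [MDM19] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI 2019.
- [MSE25] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. IEEE S&P 2025.
- [NW15] Z. Nie, A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. J. Combin. Theory A, 2015.
- [OW84] L. Ozarow, A. Wyner. Wire-tap channel II. AT&T Bell Laboratories Technical Journal, 1984.
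- [Tar03] G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
- [WLH+26] S. Wang et al. Defense against poisoning attacks under shuffle-DP. arXiv:2605.00625.

## Appendix A: Technical Claim for $\mathcal P_{\rm rank}$

*Proof of Claim 4.3.* Take $B$ to be a sufficiently large constant multiple of $\log(|G|/\eta)$, so that in particular $|G|\le2^{B/50}$. Choose a prime $P\in[2^{B/50},2^{B/50+1}]$, and let $\hat G=G\times\mathbb Z_P$. Then $|\hat G|\le2^{B/25+1}$.

Draw $\gamma_1,\dots,\gamma_B\in\hat G$ independently and uniformly, and define $\Gamma(c)=\sum_ic_i\gamma_i$ for $c\in\mathbb Z^B$. Let $W_g$ be uniform on $\{c\in\{0,1\}^B:\Gamma(c)=(g,0)\}$. We show that each part of the claim holds with probability at least $3/4$ over $\Gamma$, so some $\Gamma$ satisfies both.

*Part b.* The vector $\sum c_i-\sum c_i'$ is nonzero, and the $\mathbb Z_P$ component of its image under $\Gamma$ is zero. For a small absolute constant $\beta$, the number of integer vectors of $\ell_1$ norm at most $\beta B$ is at most $(3e/\beta)^{\beta B}\le2^{B/100}$.

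Each nonzero such vector is nonzero modulo $P$, so its $\mathbb Z_P$ component vanishes with probability $1/P$. By a union bound, none of them vanishes, except with probability $2^{-B/100}\le1/4$.

*Part a.* Let $c,c'$ be independent and uniform in $\{0,1\}^B$, and let $z=c+c'$. Given $z$, the word $c$ is uniform on a set of size $2^{o(z)}$, where $o(z)$ counts the entries of $z$ equal to 1. We have $\mathbb E\,2^{-o(z)}=(3/4)^B$.

Distinct binary words collide under $\Gamma$ with probability $1/|\hat G|$. Let $U$ be uniform on $\hat G$ and independent of $z$, and let $\lambda$ be the total variation distance between $(z,\Gamma(c))$ and $(z,U)$. The leftover hash lemma and Jensen's inequality give
$$\mathbb E_\Gamma\lambda\le\tfrac12\sqrt{|\hat G|(3/4)^B}.$$
So with probability at least $3/4$, we have $\lambda\le3\cdot2^{-0.18B}$.

Fix such a $\Gamma$. Every value of $\Gamma(c)$ has probability at least $1/|\hat G|-\lambda\ge1/(2|\hat G|)$, so each $W_g$ is well defined. The sum $W_{g_1}+W_{g_2}$ is distributed as $z$ conditioned on the event
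$$\Gamma(c)=(g_1,0)\quad\text{and}\quad\Gamma(z)=(g_1+g_2,0),$$
which has probability at least $1/(4|\hat G|^2)$.

Replacing $\Gamma(c)$ with $U$ changes this conditional distribution by at most $8\lambda|\hat G|^2\le96\cdot2^{-B/10}\le\eta/2$. After the replacement, the distribution depends only on $g_1+g_2$. Part *a* follows from the triangle inequality. ∎
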